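# Multilevel Source Polarization Beyond Chains for Periodic Erasure Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**—Multilevel polarization attaches a subgroup to almost every index of a polar transform. For non-stationary erasure distributions on a locally cyclic group, Sakai, Iwata, and Fujisaki stated that the limiting proportions of these subgroups can be computed from the Cesàro mean of the source, by an algorithm whose output is supported on a chain. This paper shows that the statement fails on $\mathbb Z/6\mathbb Z$, and determines how much of the chain structure survives for periodic erasure sources of finite conditional entropy. Over all locally cyclic groups and all such sources of period $r$, the infimum of the mass of the best chain is exactly $(2+\log_2 r)/(2r)$ if $r$ is a power of two, and is *zero* otherwise. The value zero is approached by arbitrarily small perturbations of stationary sources on $\mathbb Z/6^m\mathbb Z$ with $m$ large. Moreover, every finite cyclic group carries an erasure source of period 13 for which *every subgroup* is a polarization level.

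## I. Introduction

Arıkan's polar transform [1], [2] turns independent binary symbols into symbols that are almost all nearly deterministic or nearly uniform, given their predecessors and the side information. Over a general finite group, a transformed symbol may instead become uniform on a coset of a normal subgroup [3]–[5]. This is called *multilevel polarization*. The limiting proportions of the subgroups form the *asymptotic distribution*, and the subgroups of positive proportion are the *polarization levels*.

### A. Asymptotic Distributions and Chains

The asymptotic distribution is known explicitly in few cases. Nasser [6] studied the levels of automorphic-symmetric channels. Sakai–Iwata–Fujisaki [7] computed the whole distribution for stationary erasure channels on finite cyclic groups. There the levels form a *chain*, i.e., they are totally ordered by inclusion.

In [8], the same authors introduced erasure distributions on possibly infinite groups (see [9] for recent work on compact groups). Their main result [8, Theorem 2] asserts that the solution of [7] extends to *non-stationary* erasure sources on locally cyclic groups. Their Algorithm 1 reads only the Cesàro mean $Q$ of the source, and distributes all the mass along one chain.

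### B. From Stationary to Periodic Sources

Alsan–Telatar [10] proved polarization for non-stationary binary-input channels, where the limiting proportions depend only on the average capacity. Mahdavifar [11] obtained fast polarization with a modified transform, and Zorgui et al. [12] examined how the order of the channels matters at finite length.

Periodic sources are the mildest non-stationary ones. When the period is $2^j$, all steps after the $j$-th combine identically distributed inputs. This standard observation is used, e.g., in [13]. Other periods admit no such reduction.

### C. Related Problem: Nesting of Polarized Index Sets

The chain in [7] reflects the fact that the bad index sets of stationary binary erasure channels (BECs) are nested. They are governed by a single uniformly distributed threshold, studied by Hassani–Alishahi–Urbanke [14] and Ordentlich–Roth [15]. In contrast, Hassani–Korada–Urbanke [16] showed that a BEC and a binary symmetric channel of equal capacity can have different index sets. Our results measure the failure of nesting within the class of periodic BECs.

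### D. Contributions of This Study

Throughout, the group is locally cyclic, and the erasure source is periodic with finite conditional entropy.

Example 1 is a counterexample to [8, Theorem 2]. To our knowledge, this failure has not been recorded before. The recursive formulas [8, Theorem 1] and the stationary results of [7] are unaffected. Theorem 1 gives a valid description of the asymptotic distribution. Corollary 1 shows that $Q$ determines this distribution exactly when the finite subgroups form a chain.

The main results describe how far the distribution can be from a chain.

- Theorem 2 finds, for every period $r$, the exact mass that some chain is guaranteed to carry. For $r=1,2,3,4,\dots$, the values are $1,\ 3/4,\ 0,\ 1/2,\ 0,\ 0,\ 0,\ 5/16,\dots$
- Theorem 3 gives explicit sources behind the zeros. On $\mathbb Z/6^m\mathbb Z$ with $m$ large, slightly degrading every third symbol of a stationary source can leave every chain with almost no mass.
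- Theorem 4 shows that the fixed period 13 suffices to make all subgroups of any finite cyclic group polarization levels.

## II. Problem Formulation and Basic Lemmas

### A. Periodic Erasure Sources

Let $G$ be a locally cyclic group, written additively. It has at most one subgroup $C_k$ of each finite order $k$.

**Definition 1.** An *erasure source* is a sequence of independent pairs $(X_i,Y_i)$, $i\ge1$, in which $Y_i$ is a coset of a random finite subgroup $H_i\le G$, and $X_i$ is uniform on $Y_i$ given $Y_i$. It has *period* $r$ if the law of $H_i$ depends only on $i \bmod r$.

The period need not be minimal. We always assume that $H(X_i\mid Y_i)=\mathbb E\log|H_i|$ is finite. The Cesàro mean of the source is
$$Q(N)=\frac1r\sum_{i=1}^r\mathbb P\{H_i=N\}.$$

### B. Polar Transforms and Asymptotic Distribution

The transform acts on consecutive blocks, as in [8, Fig. 1]. Put $U_0^{(i)}=X_i$. For $n\ge1$, $1\le j\le 2^{n-1}$, and every multiple $b\ge0$ of $2^n$, put
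$$U_n^{(b+2j-1)}=U_{n-1}^{(b+j)}+U_{n-1}^{(b+j+2^{n-1})},\qquad U_n^{(b+2j)}=U_{n-1}^{(b+j+2^{n-1})}.$$
Starting from $H_0^{(i)}=H_i$, define likewise
$$H_n^{(b+2j-1)}=H_{n-1}^{(b+j)}+H_{n-1}^{(b+j+2^{n-1})},\qquad H_n^{(b+2j)}=H_{n-1}^{(b+j)}\cap H_{n-1}^{(b+j+2^{n-1})}.$$

**Lemma 1** ([8, Theorem 1]). *Given $\{U_n^{(j)}\}_{j<i}$ and $\{Y_j\}_{j\ge1}$, the symbol $U_n^{(i)}$ is uniform on a coset of $H_n^{(i)}$.*

Hence, for each finite $N\le G$,
$$\mathfrak H_n^{(i)}[N]:=H\big(U_n^{(i)}+N\mid \{U_n^{(j)}\}_{j<i},\{Y_j\}_{j\ge1}\big)=\mathbb E\log\frac{|H_n^{(i)}|}{|H_n^{(i)}\cap N|}.\tag{1}$$
Write $\mathfrak H_n^{(i)}=\mathfrak H_n^{(i)}[C_1]$ and fix $0<\delta<\log2$. Following [8], define the asymptotic distribution by
$$\mu(N)=\lim_{n\to\infty}\lim_{m\to\infty}\frac{1}{m2^n}\Big|\Big\{i\le m2^n:\ \mathfrak H_n^{(i)}[N]<\delta,\ \big|\mathfrak H_n^{(i)}-\log|N|\big|<\delta\Big\}\Big|.\tag{2}$$

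**Example 1.** Let $G=C_6$, and let $H_i$ run deterministically and periodically through $C_1,C_2,C_3,C_6$. After one step this list becomes $C_2,C_1,C_6,C_3$. After two steps it becomes $C_6,C_2,C_3,C_1$. Every later step combines a subgroup with itself. Thus $\mu$ gives mass $1/4$ to each subgroup.

Here $Q$ is uniform, and for this $Q$, Algorithm 1 of [8] returns $\mu(C_1)=1/2$. That is the correct value for the stationary source with the same $Q$; see (5) below.

### C. Periodic Sequences of Erasure Probabilities

For a periodic sequence $z=(z_i)_{i\ge1}$ in $[0,1]$, let $\bar z$ be its mean and $\|z\|$ its sup norm. Inequalities between sequences are entrywise. Define
$$z_i^-=1-(1-z_{2i-1})(1-z_{2i}),\qquad z_i^+=z_{2i-1}z_{2i}.$$
For a word $w$ over $\{-,+\}$, obtain $z^w$ by applying its letters from left to right. These maps are monotone. We identify a number $s$ with the constant sequence, and then write $f_w(s)=s^w$. Each $f_w$ is an increasing bijection of $[0,1]$.

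Let $\omega=(\omega_1,\omega_2,\dots)$ be independent uniform signs. Let $\omega^n$ be the prefix of length $n$, and let $\sigma$ be the left shift. Define the event
$$\mathcal E(z)=\{\omega: z^{\omega^n}\to1\}.$$

**Lemma 2.** *Almost surely, $z^{\omega^n}$ tends uniformly to $0$ or to $1$. The event $\mathcal E(z)$ is increasing in $z$, and*
$$\mathbb P(\mathcal E(z)\mid\omega^n=w)=\overline{z^w}.\tag{3}$$

*Proof of Lemma 2:* Since $\overline{z^-}+\overline{z^+}=2\bar z$, the means form a bounded martingale. It converges almost surely, so its increments tend to zero.

Each step preserves a period and halves an even one. Hence the sequences eventually have a fixed odd period $q$. At a sequence $y$ of period $q$, the increment has absolute value
$$\frac1{2q}\sum_{i=1}^q\big[y_i(1-y_{i+1})+y_{i+1}(1-y_i)\big].$$
This continuous function on $[0,1]^q$ vanishes only at $y=0$ and $y=1$. Together with convergence of the means, this proves the first claim. Monotonicity is clear, and (3) follows from the martingale property. ∎

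Define the BEC threshold $\tau(\omega)=\inf\{s\in[0,1]:\omega\in\mathcal E(s)\}$ (cf. [14], [15]). By Lemma 2, $\tau$ is uniform on $[0,1]$, and $\mathcal E(s)=\{\tau<s\}$ almost surely. Moreover,
$$t_n:=\tau(\sigma^n\omega)=f_{\omega^n}(\tau)\tag{4}$$
is uniform and independent of $\omega^n$.

## III. Polar Transforms for Periodic Erasure Distributions

Let $\mathcal J$ be the set of nontrivial subgroups of prime-power order, and let $p_J$ be the prime dividing $|J|$. To a source we attach the sequences
$$z(J)_i=\mathbb P\{J\le H_i\},\qquad J\in\mathcal J.$$

**Remark 1.** On a finite cyclic group, these sequences can be prescribed freely, subject to $z(J')\le z(J)$ whenever $J\le J'$. Indeed, take independent uniform variables $V_i\in[0,1]$ and $X_i\in G$. Let $H_i$ be generated by those $J$ with $V_i<z(J)_i$, and put $Y_i=X_i+H_i$.

**Theorem 1.** *For a periodic erasure source of finite conditional entropy on a locally cyclic group, there is an almost surely finite random subgroup $\mathsf N(\omega)$ such that*
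$$J\le \mathsf N(\omega)\iff\omega\in\mathcal E(z(J))\qquad(J\in\mathcal J).$$
*The limits in (2) exist, and $\mu$ is the law of $\mathsf N$.*

**Corollary 1.** *Let $G$ be locally cyclic. Then $Q$ determines $\mu$ among all such sources on $G$ if and only if the finite subgroups of $G$ form a chain. In that case $\mu=Q$.*

*Proof of Theorem 1:* The events $\mathcal E(z(J))$ decrease as $J$ increases, so the displayed rule defines a subgroup generated by members of $\mathcal J$. For finite $H$ we have $\log|H|=\sum_{J\le H}\log p_J$. Therefore
$$\sum_{J\in\mathcal J}\overline{z(J)}\log p_J=\frac1r\sum_{i=1}^r\mathbb E\log|H_i|<\infty.$$
By (3) and the Borel–Cantelli lemma, $\mathsf N$ is almost surely finite.

Let $i$ lie in the $k$-th block of length $2^n$. Let $w$ be the $n$-digit binary expansion of $(i-1)\bmod 2^n$, with $-$ for $0$ and $+$ for $1$. For $J\in\mathcal J$, we have $J\le H+H'$ exactly when $J\le H$ or $J\le H'$. Independence and induction then give $\mathbb P\{J\le H_n^{(i)}\}=z(J)^w_k$. Thus (1) becomes
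$$\mathfrak H_n^{(i)}[N]=\sum_{J\not\le N}z(J)^w_k\log p_J .$$
This is $r$-periodic in $k$. Hence the inner limit in (2) is the probability that the two conditions hold for $w=\omega^n$ and an independent uniform $k\in\{1,\dots,r\}$.

Put
$$\Delta_n=\sum_J\big\|z(J)^{\omega^n}-\mathbf 1_{\mathcal E(z(J))}(\omega)\big\|\log p_J .$$
The expectation of the $J$-th term tends to zero by Lemma 2, and is at most $(r+1)\overline{z(J)}\log p_J$. Hence $\mathbb E\Delta_n\to0$.

For every $N$, the value $\mathfrak H_n^{(i)}[N]$ is within $\Delta_n$ of $\log(|\mathsf N|/|\mathsf N\cap N|)$. A proper subgroup has index at least two. So if $\Delta_n<\min\{\delta,\log2-\delta\}$, the two conditions in (2) hold exactly when $\mathsf N=N$. ∎

For a stationary source, each $z(J)$ is constant, and Theorem 1 reads
$$J\le\mathsf N\iff\tau<Q\{H:J\le H\}\quad\text{a.s.}\tag{5}$$
This is the chain distribution of [7].

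*Proof of Corollary 1:* By (3), $\mu\{N:J\le N\}=\overline{z(J)}=Q\{N:J\le N\}$ for all $J\in\mathcal J$. If the finite subgroups form a chain, every nontrivial one belongs to $\mathcal J$, so $\mu=Q$.

Otherwise $G$ contains $C_{pp'}$ for distinct primes $p,p'$. Example 1, with $p,p'$ in place of $2,3$, has $\mu(C_1)=1/4$. By (5), the stationary source with the same $Q$ has $\mu(C_1)=1/2$. ∎

**Remark 2.** The chain in (5) arises because both transforms preserve the order of two constants. They need not preserve the order of the *means* of two sequences. This is why the stationary argument, to which the proof of [8, Theorem 2] defers in its last step, does not carry over. Corollary 1 does confirm the Prüfer-group formula [8, Corollary 2] for the sources considered here.

## IV. Multilevel Source Polarization Analysis

Define the *chain mass* of an asymptotic distribution by
$$\operatorname{ch}(\mu)=\sup\{\mu(\mathcal C):\mathcal C\text{ is a chain of finite subgroups}\}.$$
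Every distribution supported on a chain has total variation distance at least $1-\operatorname{ch}(\mu)$ from $\mu$. This applies however that distribution is computed from the source.

### A. The Guaranteed Mass of a Chain

Let $c(r)$ be the infimum of $\operatorname{ch}(\mu)$ over all locally cyclic groups and all erasure sources of period $r$ with finite conditional entropy.

**Theorem 2.** *For every $r\ge1$,*
$$c(r)=\begin{cases}\dfrac{2+\log_2r}{2r}&\text{if $r$ is a power of two},\\[2mm]0&\text{otherwise.}\end{cases}$$

Suppose that $z$ has period $2^j$. Then $z^w$ is constant for each word $w$ of length $j$. Order these words by inclusion of their sets of minus positions, and write $w\prec w'$ when $w'$ covers $w$. Yao–Ma [17] use a Boolean-lattice order of this kind to count mediocre channels. We need the exact separation across a covering pair.

**Lemma 3.** *Let $w\prec w'$ have length $j$. Every $z$ of period $2^j$ satisfies*
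$$z^{w'}\ge2\sqrt{z^w}-z^w\ge z^w.$$
*For each $s\in[0,1]$, some such $z$ has $z^w=s^2$ and $z^{w'}=2s-s^2$.*

*Proof of Lemma 3:* See Appendix A. ∎

*Proof of Theorem 2:* If $r$ has an odd divisor $q\ge3$, the claim follows from Theorem 3 below. The case $r=1$ is (5). So let $r=2^j$ with $j\ge1$.

For $|w|=j$ and $0<t<1$, define the subgroup $N(w,t)$ by
$$J\le N(w,t)\iff t<z(J)^w.\tag{6}$$
By Theorem 1 and (4), $\mu$ is the law of $N(w,t)$ for independent uniform $w$ and $t$.

*1) Lower bound.* Take a maximal chain of words $w_0\prec\dots\prec w_j$. Consider the subgroups $N(w_l,t)$ with

- $t\in(1/4,1)$ for $l=0$,
- $t\in(1/4,3/4)$ for $0<l<j$,
- $t\in(0,3/4)$ for $l=j$.

For fixed $l$ they are nested. For $l<l'$, Lemma 3 shows that $z^{w_l}>1/4$ implies $z^{w_{l'}}\ge3/4$. Hence $N(w_l,t)\le N(w_{l'},t')$ for all listed $t,t'$. These subgroups therefore form a chain, of mass at least
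$$2^{-j}\Big(\frac34+\frac{j-1}2+\frac34\Big)=2^{-j}\Big(1+\frac j2\Big).$$

*2) Upper bound.* Fix an integer $M\ge1$, and list the following sequences of period $2^j$:

- for $1\le l\le j$, the sequence $y(l)$ whose $i$-th entry is the $l$-th least significant bit of $i-1$;
- for each pair $w\prec w'$ and each $s\in\{1/M,2/M,\dots,1\}$, a sequence attaining the values in Lemma 3.

Assign a different prime to each listed sequence. By Remark 1, they are the sequences $z(J)$ of a source on a cyclic group of squarefree order.

Let $\mathcal C$ be a chain of positive mass. The constant $y(l)^w$ equals $1$ if the $l$-th letter of $w$ is $-$, and $0$ otherwise. Hence $N(w,t)\le N(w',t')$ forces $w\le w'$. The words $w$ for which some $N(w,t)$ lies in $\mathcal C$ can thus be listed as $w_0<\dots<w_k$.

Let $a_l$ and $b_l$ be the infimum and supremum of $\{t:N(w_l,t)\in\mathcal C\}$. Then
$$2^j\mu(\mathcal C)\le\sum_{l=0}^k(b_l-a_l)\le1+\sum_{l=0}^{k-1}(b_{l+1}-a_l).\tag{7}$$

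Suppose that $w_l\prec w_{l+1}$, and that $N(w_l,t)$ and $N(w_{l+1},t')$ lie in $\mathcal C$. The first subgroup is contained in the second. Choose the least grid point $s$ with $s^2>t$. The sequence listed for this pair and this $s$ gives $t'<2s-s^2$. Also $t\ge(s-1/M)^2\ge s^2-2/M$. Thus $t'-t\le2s(1-s)+2/M$, and so
$$b_{l+1}-a_l\le\frac12+\frac2M .$$

If instead $w_l$ and $w_{l+1}$ differ in $d\ge2$ positions, then $b_{l+1}-a_l\le1\le d/2$. The numbers of differing positions sum to at most $j$. Therefore (7) is at most $1+j(1/2+2/M)$. Letting $M\to\infty$ completes the proof. ∎

### B. Small Perturbations of Odd Period

Fix an odd $q\ge3$. For $m\ge1$ and $0<\epsilon<1$, define a source on $\mathbb Z/6^m\mathbb Z$ as follows. Let $L_i$ be independent and uniform on $\{0,\dots,m\}$, and start from $H_i=C_{6^{L_i}}$. Whenever $q$ divides $i$, independently with probability $\epsilon$, replace $H_i$ by $H_i+C_{2^m}$. Denote the asymptotic distribution by $\mu_{\epsilon,m}$.

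Without the replacements, the source is stationary and its chain mass is one.

**Theorem 3.** *For every odd $q\ge3$,*
$$\lim_{\epsilon\downarrow0}\ \limsup_{m\to\infty}\ \operatorname{ch}(\mu_{\epsilon,m})=0.$$

The 3-part of $\mathsf N$ is governed by $\tau$, and the 2-part by a perturbed threshold. We show that the difference of the two thresholds remains random even when $\tau$ is given.

For $a\in[0,1]$, consider the sequence equal to $a+\epsilon(1-a)$ at multiples of $q$, and to $a$ elsewhere. Denote it by $z_\epsilon(s)$, where
$$s=a+\epsilon(1-a)/q\in[\epsilon/q,1]$$
is its mean. It increases with $s$. Its two values differ by $\eta(1-s)$, where $\eta=\epsilon/(1-\epsilon/q)$. Put
$$\tau_\epsilon=\inf\{s\in[\epsilon/q,1]:\omega\in\mathcal E(z_\epsilon(s))\},\qquad \xi_\epsilon=\frac{\tau_\epsilon-\tau}{\eta^2}.$$
By Lemma 2, $\mathcal E(z_\epsilon(s))=\{\tau_\epsilon<s\}$ almost surely for each $s>\epsilon/q$.

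With $t_n$ as in (4), let $\pi_n=t_{n-1}$ if $\omega_n=+$, and $\pi_n=1-t_{n-1}$ if $\omega_n=-$. Let $\gamma_n\in(0,1/2)$ be the distance from $2^{n-1}/q$ to the nearest integer. Reading the signs as $\pm1$, define
$$\kappa=\sum_{n\ge1}\omega_n\gamma_n^2\,\frac{\pi_1\cdots\pi_{n-1}}{2^n\pi_n}.\tag{8}$$

**Lemma 4.** *The series (8) converges almost surely. For almost every $t$, the conditional law of $\kappa$ given $\tau=t$ has no atoms.*

*Proof of Lemma 4:* See Appendix B. ∎

**Lemma 5.** *As $\epsilon\downarrow0$, $\xi_\epsilon$ converges in probability to $K:=(1-\tau)^2\kappa$.*

*Proof of Lemma 5:* See Appendix C. ∎

*Proof of Theorem 3:* Let $\Psi(\epsilon)$ be the supremum of $\mathbb P\{\tau_\epsilon=\psi(\tau)\}$ over Borel functions $\psi$. On such an event, $\xi_\epsilon$ agrees with a function of $\tau$. Hence, for every $\rho>0$,
$$\Psi(\epsilon)\le\mathbb P\{|\xi_\epsilon-K|\ge\rho\}+\int_0^1\sup_x\mathbb P\{|K-x|<\rho\mid\tau=t\}\,dt.$$
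The first term vanishes as $\epsilon\downarrow0$ by Lemma 5. The second vanishes as $\rho\downarrow0$ by Lemma 4 and bounded convergence, since an atomless law has a uniformly continuous distribution function. Thus $\Psi(\epsilon)\to0$.

It remains to show that $\limsup_m\operatorname{ch}(\mu_{\epsilon,m})\le\Psi(\epsilon)$ for fixed $\epsilon$. Put $a_j=1-j/(m+1)$ and $s_j=a_j+\epsilon(1-a_j)/q$. For $1\le j\le m$, we have $z(C_{3^j})=a_j$ and $z(C_{2^j})=z_\epsilon(s_j)$. By Theorem 1, almost surely,
$$C_{3^j}\le\mathsf N\iff\tau<a_j,\qquad C_{2^j}\le\mathsf N\iff\tau_\epsilon<s_j .$$
So $\mathsf N$ records the cell containing $(\tau,\tau_\epsilon)$ in a grid on $[0,1]\times[\epsilon/q,1]$ of mesh $1/(m+1)$. A chain of subgroups corresponds to a set of cells that is totally ordered coordinatewise.

Let $\Gamma_m$ be the union of the closed cells of a heaviest chain. Pass to a subsequence that attains the limit superior and along which $\Gamma_m$ converges to a compact set $\Gamma$ in the Hausdorff metric. Every neighborhood of $\Gamma$ eventually contains $\Gamma_m$. Therefore
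$$\limsup_m\operatorname{ch}(\mu_{\epsilon,m})\le\mathbb P\{(\tau,\tau_\epsilon)\in\Gamma\}.$$

Since the mesh tends to zero, $\Gamma$ has no two points $(t,s),(t',s')$ with $t<t'$ and $s>s'$. Its vertical sections with more than one point thus span disjoint open intervals, so there are only countably many of them. Let $\psi(t)$ be the top of the section over $t$, or $0$ if that section is empty. This function is Borel. As $\tau$ has no atoms, the last probability is at most $\mathbb P\{\tau_\epsilon=\psi(\tau)\}\le\Psi(\epsilon)$. ∎

### C. Every Subgroup as a Polarization Level

Let $G$ be finite cyclic, and let $\ell$ be the number of prime factors of $|G|$, counted with multiplicity. A chain has at most $\ell+1$ members. By (6), a source of period $2^j$ therefore has at most $2^j(\ell+1)$ levels. At a suitable fixed odd period, no restriction on the number of levels remains.

**Theorem 4.** *There is an absolute constant $c_0>0$ such that every finite cyclic group $G$ has an erasure source of period 13 with*
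$$\mu(N)\ge c_0^{\,\ell}\qquad\text{for every subgroup }N\le G .$$

Exponential decay in $\ell$ is unavoidable, because a cyclic group of squarefree order has $2^\ell$ subgroups.

The proof treats two particular words as the up-step and the down-step of a walk. One periodic sequence can then test whether the walk passes above or below a prescribed point.

**Lemma 6.** *There exist words $\mathsf x,\mathsf y$ of length 19, positive integers $D,n_0$, and sequences $z_{T,h}$ of period 13, indexed by integers $0\le h\le T$ and decreasing in $h$, with the following property.*

*Let $w$ be a concatenation of $T+n_0+l$ blocks from $\{\mathsf x,\mathsf y\}$, where $l\ge0$. Let $S_T$ be the number of $\mathsf x$'s minus the number of $\mathsf y$'s among its first $T$ blocks. Then*
$$S_T\ge h+D\ \Longrightarrow\ \|1-z_{T,h}^w\|\le2^{-l-1},\qquad S_T\le h-D\ \Longrightarrow\ \|z_{T,h}^w\|\le2^{-l-1}.$$

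*Proof of Lemma 6:* See Appendix D. ∎

*Proof of Theorem 4:* We may assume that $|G|=\prod_kp_k^{e_k}>1$. Put
$$T_k=4D(e_1+\dots+e_{k-1})+2De_k .$$
By Remark 1, there is a source of period 13 with
$$z(C_{p_k^j})=z_{T_k,(2j-1)D}\qquad(1\le j\le e_k).$$

Let $N$ have order $\prod_kp_k^{a_k}$. Choose a $\pm1$ walk of length $4D\ell$ that has height $2Da_k$ at time $T_k$, and height zero at the times $T_k\pm2De_k$. Such a walk exists because $0\le a_k\le e_k$. Encode its up-steps by $\mathsf x$ and its down-steps by $\mathsf y$. Append any $n_0+\ell$ further blocks, and call the resulting word $w$.

The height $2Da_k$ exceeds $(2j-1)D$ by at least $D$ when $j\le a_k$. It falls short by at least $D$ when $j>a_k$. Condition on $\omega$ beginning with $w$. By Lemma 6, (3), and Theorem 1, for each $J\in\mathcal J$ the statements $J\le\mathsf N$ and $J\le N$ disagree with probability at most $2^{-\ell-1}$. Since $|\mathcal J|=\ell$, we have $\mathsf N=N$ with conditional probability at least $1/2$. Thus
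$$\mu(N)\ge2^{-1-19((4D+1)\ell+n_0)},$$
and we may take $c_0=2^{-1-19(4D+1+n_0)}$. ∎

## V. Concluding Remarks

For periodic erasure sources of finite conditional entropy on locally cyclic groups, we have determined the mass that a chain of levels is guaranteed to carry. It is positive exactly when the period is a power of two. At period 13, the levels can exhaust the subgroup lattice of any finite cyclic group.

### A. Two Comments on Theorem 4

*1) Binary erasure channels.* Take $|G|$ squarefree. Then, for each $\ell$, there are $\ell$ sequences of BECs of period 13 such that each of the $2^\ell$ patterns of good and bad occurs on a positive proportion of the indices. Stationary BECs allow at most $\ell+1$ patterns.

*2) Infinite groups.* Theorem 4 has no analogue on $\mathbb Q/\mathbb Z$, because the levels of a source as in Theorem 1 contain no infinite antichain.

To see this, split $\mathcal J$ into finitely many classes according to the set of residues at which $z(J)$ is positive. Fix $J$. Since $\sum_{J'}\overline{z(J')}<\infty$, all but finitely many $J'$ in the class of $J$ satisfy $z(J')\le z(J)$. Every level containing such a $J'$ also contains $J$.

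Now take distinct levels $N_1,N_2,\dots$. Pass to a subsequence such that, within each class, the finite sets $\{J:J\le N_k\}$ are either all equal or all distinct. In the latter case they are eventually not contained in any given finite set. It follows that $N_1\le N_k$ for large $k$. In particular, only finitely many subgroups of prime order can be levels.

### B. Future Works

We have not shown that 13 is the least period for which Theorem 4 holds. Powers of two are excluded by (6), and period three is the first undecided case. The proof of Theorem 3 uses compactness and gives no rate in $m$. It would be of interest to find the least possible chain mass at period three as a function of the group order.

## Appendix A: Proof of Lemma 3

Call $(x,y)\in[0,1]^2$ *separated* if $\sqrt x+\sqrt{1-y}\le1$. This is equivalent to $y\ge2\sqrt x-x$. It is also equivalent to the existence of $s\in[0,1]$ with $x\le s^2$ and $y\ge s(2-s)$.

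Follow corresponding entries of the sequences along $w$ and $w'$. At the step where the words differ, each pair of entries has the form $(ab,\,1-(1-a)(1-b))$. Such a pair is separated by the Cauchy–Schwarz inequality.

Suppose that $(x_1,y_1)$ and $(x_2,y_2)$ are separated, with witnesses $s_1$ and $s_2$. Then $s_1s_2$ is a witness for $(x_1x_2,y_1y_2)$, because
$$(2-s_1)(2-s_2)-(2-s_1s_2)=2(1-s_1)(1-s_2)\ge0.$$
Thus a common plus step preserves separation. So does a common minus step, by the symmetry $(x,y)\mapsto(1-y,1-x)$. This proves the inequality.

For the second claim, view $z^w$ as the value of a binary tree of depth $j$ with leaves $z_1,\dots,z_{2^j}$. Put $s$ on two leaves whose paths to the root meet at the step where the words differ. Fill each subtree hanging off these paths with $1$ if it enters a plus gate, and with $0$ if it enters a minus gate. These gates pass their other input unchanged. Hence the two root values are $s^2$ and $2s-s^2$. ∎

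## Appendix B: Proof of Lemma 4

By (4), $\mathbb P\{\omega^n=w,\ \tau<s\}=2^{-n}f_w(s)$. Hence the conditional law $\mathbb P_t$ of $\omega$ given $\tau=t\in(0,1)$ can be taken to be
$$\mathbb P_t\{\omega^n=w\}=2^{-n}f_w'(t)=\pi_1\cdots\pi_n .$$
In other words, under $\mathbb P_t$ the sequence $t_n=f_{\omega^n}(t)$ is a Markov chain. Given the past, $\omega_n=+$ has probability $t_{n-1}$. Consequently,
$$\mathbb E_t[1/\pi_n\mid\omega^{n-1}]=2,\qquad\mathbb E_t[\omega_n/\pi_n\mid\omega^{n-1}]=0.$$
The terms of (8) are therefore martingale differences, and the $n$-th has $L^1(\mathbb P_t)$ norm at most $2^{-n-1}$. The series converges almost surely and in $L^1(\mathbb P_t)$.

Let $\lambda(t)$ be the largest mass of an atom of $\kappa$ under $\mathbb P_t$, or zero if there is none. The variable
$$\mathbb E_t[\kappa\mid\omega_1]=\frac{\omega_1\gamma_1^2}{2\pi_1}$$
takes both signs. So $\kappa$ is not constant, and $\lambda(t)<1$ for every $t\in(0,1)$.

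In the rest of this proof, let $n$ run over the positive integers with $2^n\equiv1\pmod q$. For such $n$ we have $\gamma_{n+l}=\gamma_l$ for all $l$. Writing $\kappa_n$ for the $n$-th partial sum of (8), we obtain
$$\kappa=\kappa_n+2^{-n}\pi_1\cdots\pi_n\,(\kappa\circ\sigma^n).$$
By the Markov property, $\mathbb P_t\{\kappa=x\mid\omega^n\}\le\lambda(t_n)$ for every $x$.

By Lévy's zero–one law, the left side tends to one almost surely on $\{\kappa=x\}$. Thus, if $\kappa$ has an atom under $\mathbb P_t$, then $\mathbb P_t\{\lambda(t_n)\to1\}>0$.

Under $\mathbb P$, however, every $t_n$ is uniform. Fatou's lemma gives, for each $\rho>0$,
$$\mathbb P\{\lambda(t_n)\to1\}\le\mathbb P\{\lambda(\tau)>1-\rho\}.$$
The right side tends to zero with $\rho$. Hence atoms occur only for a null set of $t$. ∎

## Appendix C: Proof of Lemma 5

*1) An invariant family.* For $\theta\in\{1/q,\dots,(q-1)/q\}$ and $0\le a\le b\le1$, let $[a,b]_\theta$ be the sequence with entries
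$$a+(b-a)\big(\lfloor i\theta\rfloor-\lfloor(i-1)\theta\rfloor\big).$$
This is the mechanical word of slope $\theta$ on the letters $a,b$ (see [18]). Each $z_\epsilon(s)$ has this form with $\theta=1/q$.

The positions $2i-1$ and $2i$ together contain $\lfloor2i\theta\rfloor-\lfloor2(i-1)\theta\rfloor$ letters $b$. Let $\circ$ be the binary operation of either transform. That transform sends $[a,b]_\theta$ to
$$[a\circ a,\ a\circ b]_{2\theta}\quad\text{if }\theta<\tfrac12,\qquad\qquad[a\circ b,\ b\circ b]_{2\theta-1}\quad\text{if }\theta>\tfrac12 .$$

Let $d=b-a$ be the *spread*, $s=a+\theta d$ the mean, and $\gamma=\min\{\theta,1-\theta\}$. Write $d_w$ and $s_w$ for the spread and mean after a word $w$. Let $u=a$ if $\theta<1/2$, and $u=b$ otherwise. Direct calculation gives
$$s_+=f_+(s)-\gamma^2d^2,\qquad s_-=f_-(s)+\gamma^2d^2,\qquad d_+=ud,\qquad d_-=(1-u)d.\tag{9}$$
In particular, $\sum_{|w|=n}d_w=d$ for every $n$.

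*2) Replacing a sequence by its mean.* For $z$ in this family, let $\mathcal E_n(z)=\{t_n<s_{\omega^n}\}$. We claim that
$$\mathbb P\big(\mathcal E(z)\,\triangle\,\mathcal E_n(z)\big)\le2^{-n-1}d^2.\tag{10}$$

Given $\omega^{n+1}=w\pm$, the events $\mathcal E_n(z)$ and $\mathcal E_{n+1}(z)$ compare the uniform variable $t_{n+1}$ with $f_\pm(s_w)$ and with $s_{w\pm}$, respectively. By (9),
$$\mathbb P\big(\mathcal E_n(z)\,\triangle\,\mathcal E_{n+1}(z)\big)\le2^{-n}\sum_{|w|=n}\frac{d_w^2}{4}\le2^{-n-2}d^2.$$

Given $\omega^k=w$, both $\mathcal E(z)$ and $\mathcal E_k(z)$ contain $\{t_k<\min z^w\}$ and are contained in $\{t_k\le\max z^w\}$. Thus $\mathbb P(\mathcal E(z)\triangle\mathcal E_k(z))\le2^{-k}d$, which tends to zero. Summing the preceding display from $n$ onward proves (10).

*3) Expansion at fixed depth.* Fix $n$, a real $x$, and $\omega$ with $0<\tau<1$. For small $\epsilon$, take $z=z_\epsilon(\tau+x\eta^2)$. As $\epsilon\downarrow0$, all entries of $z^{\omega^l}$ tend to $t_l$. By (9),
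$$d_{\omega^l}/\eta\to(1-\tau)\pi_1\cdots\pi_l .$$
Note that $f'_{\omega_l}(t_{l-1})=2\pi_l$. Again by (9), the limits $g_l=\lim(s_{\omega^l}-t_l)/\eta^2$ exist and satisfy
$$g_0=x,\qquad g_l=2\pi_lg_{l-1}-\omega_l\gamma_l^2(1-\tau)^2(\pi_1\cdots\pi_{l-1})^2 .$$
Hence $g_n=2^n\pi_1\cdots\pi_n(x-K_n)$, where $K_n=(1-\tau)^2\kappa_n$ and $\kappa_n$ is the $n$-th partial sum of (8). Therefore
$$\mathbf 1\{\omega\in\mathcal E_n(z_\epsilon(\tau+x\eta^2))\}\to\mathbf 1\{x>K_n\}\qquad(x\ne K_n).\tag{11}$$

*4) Passing to the limit.* Let $\Lambda_\epsilon(\omega)$ be $\eta^{-2}$ times the Lebesgue measure of
$$\{s\in[\epsilon/q,1]:\omega\in\mathcal E(z_\epsilon(s))\,\triangle\,\mathcal E_n(z_\epsilon(s))\}.$$
The spread of $z_\epsilon(s)$ is at most $\eta$. So (10) and Fubini's theorem give $\mathbb E\Lambda_\epsilon\le2^{-n-1}$.

For $x\neq\xi_\epsilon$, we have $\omega\in\mathcal E(z_\epsilon(\tau+x\eta^2))$ exactly when $x>\xi_\epsilon$. By (11) and bounded convergence in $x$, almost surely as $\epsilon\downarrow0$,
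$$\min\{1,|\xi_\epsilon-K_n|\}=\int_{K_n-1}^{K_n+1}\big|\mathbf 1\{x>\xi_\epsilon\}-\mathbf 1\{x>K_n\}\big|\,dx\le\Lambda_\epsilon+o(1).$$
The $o(1)$ term can be taken in $[0,1]$. Taking expectations yields
$$\limsup_{\epsilon\downarrow0}\mathbb E\min\{1,|\xi_\epsilon-K_n|\}\le2^{-n-1}.$$
Since $K_n\to K$ almost surely by Lemma 4, letting $n\to\infty$ proves the lemma. ∎

## Appendix D: Proof of Lemma 6

*1) Two loops through one pattern.* Abbreviate the sequence with repeating block $(c_1,\dots,c_6,c_7,c_6,\dots,c_1)$ by $(c_1,\dots,c_7)$. Both transforms preserve this form, and act by
$$(c_1,\dots,c_7)\mapsto(c_1\circ c_2,\ c_3\circ c_4,\ c_5\circ c_6,\ c_6\circ c_7,\ c_4\circ c_5,\ c_2\circ c_3,\ c_1\circ c_1).$$
Put
$$v(\alpha,\beta)=(\alpha,\alpha,\alpha,\alpha,\alpha,1-\beta,0),\qquad\hat v(\alpha,\beta)=(\alpha,\alpha,\alpha,\alpha,\alpha,1-\beta,\alpha).$$
Both increase with $\alpha$ and decrease with $\beta$.

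We track their images to first order in $(\alpha,\beta)$. The label $k$ stands for $k\alpha$, and the label $k'$ for $1-k\beta$. The rules are:

- minus: $\ k\circ l=k+l$, $\ \ k'\circ l=k'$, $\ \ k'\circ l'=0'$;
- plus: $\ k\circ l=0$, $\ \ k'\circ l=l$, $\ \ k'\circ l'=(k+l)'$.

Start from $v$, whose labels are $(1,1,1,1,1,1',0)$. The words $\mathsf a=({-}{-}{-}{+}{+})$ and $\mathsf b=({-}{+}{-}{-}{+}{-}{-})$ give the following table. Starting from $\hat v$ gives the same table.

| Step | Along $\mathsf a$ | Along $\mathsf b$ |
|---|---|---|
| 1 | $(2,2,1',1',2,2,2)$ | $(2,2,1',1',2,2,2)$ |
| 2 | $(4,0',4,4,1',1',4)$ | $(0,2',0,0,2,2,0)$ |
| 3 | $(0',8,0',1',1',0',8)$ | $(2',0,4,2,2,2',0)$ |
| 4 | $(8,1',1',8,2',8,0')$ | $(2',6,2',2',4,4,0')$ |
| 5 | $(8,8,8,8,8,2',0)$ | $(6,4',0,4,4,6,4')$ |
| 6 | | $(4',4,10,4',8,4',12)$ |
| 7 | | $(4',4',4',4',4',14,0')$ |

Thus, to first order, $\mathsf a$ sends $v(\alpha,\beta)$ to $v(8\alpha,2\beta)$, and $\mathsf b$ sends it to $1-v(4\beta,14\alpha)$.

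Let $w^*$ be $w$ with all signs flipped, so that $(1-z)^{w^*}=1-z^w$. Define
$$\mathsf x=\mathsf a\,\mathsf b\,\mathsf b^*,\qquad\mathsf y=\mathsf b\,\mathsf a^*\,\mathsf b^* .$$
Both words have length 19. To first order, each sends $v(\alpha,\beta)$ and $\hat v(\alpha,\beta)$ to $v(A\alpha,B\beta)$, where
$$(A,B)=(448,112)\ \text{ for }\mathsf x,\qquad(A,B)=(112,448)\ \text{ for }\mathsf y .$$

*2) Three estimates.* Let $u\in\{\mathsf x,\mathsf y\}$.

First, all entries are polynomials in $\alpha,\beta$. An unprimed entry vanishes when $\alpha=0$, and a primed entry equals one when $\beta=0$. Their higher-order terms are therefore $O(\alpha(\alpha+\beta))$ and $O(\beta(\alpha+\beta))$, respectively. Hence there is a constant $M\ge2000$ such that, whenever $\alpha+\beta\le1/M$,
$$v(\alpha,\beta)^u\ge v(A\alpha/\phi,\ B\beta\phi),\qquad\hat v(\alpha,\beta)^u\le\hat v(A\alpha\phi,\ B\beta/\phi),\tag{12}$$
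where $\phi=\exp(M(\alpha+\beta))$.

Second, when $\beta=0$, induction over the rules shows that an entry labelled $k$ is at least $1-(1-\alpha)^k$. When $\alpha=0$, an entry labelled $k'$ is at most $(1-\beta)^k$. So for all $\alpha,\beta\in[0,1]$,
$$v(\alpha,0)^u\ge v\big(1-(1-\alpha)^{112},\,0\big),\qquad v(0,\beta)^u\le v\big(0,\,1-(1-\beta)^{112}\big).\tag{13}$$

Third, $u$ contains both signs. Its Jacobian therefore vanishes at the fixed points $0$ and $1$. Hence there is $\rho\in(0,1/2]$ such that, within distance $\rho$ of either point, each of $\mathsf x,\mathsf y$ at least halves the distance to that point.

*3) Choice of constants.* Let $\zeta=1/(10M)$. Note that $v(0,1)=0$. Also $v(1,0)^u=1$, since $u$ begins with a minus.

By (13) and continuity, there is $n_0$ such that every concatenation of $n_0$ blocks sends $v(\zeta/2,0)$ to within $\rho/2$ of $1$, and sends $\hat v(0,\zeta/2)=v(0,\zeta/2)$ to within $\rho/2$ of $0$. There are finitely many such concatenations. So for a large integer $D$, each of them sends
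$$v(\zeta/2,\ 2^{1-D}\zeta)\ \text{ to within $\rho$ of }1,\qquad\hat v(2^{1-D}\zeta,\ \zeta/2)\ \text{ to within $\rho$ of }0.\tag{14}$$

*4) Testing the walk.* Let $S_n$ be the number of $\mathsf x$'s minus the number of $\mathsf y$'s among the first $n$ blocks of $w$. Put
$$\alpha_n=\zeta\,224^{\,n-T}\,2^{S_n-h},\qquad\beta_n=\zeta\,224^{\,n-T}\,2^{h-S_n}.$$
Define $z_{T,h}=v(\alpha_0,\beta_0)$. This does not depend on $w$, and it decreases in $h$. Since $0\le h\le T$, we have $\alpha_0,\beta_0\le\zeta$. Each block multiplies $(\alpha_n,\beta_n)$ by its pair $(A,B)$.

Suppose that $S_T\ge h+D$. Then $\alpha_T>\zeta$, and $\beta_k\le\beta_T\le2^{-D}\zeta$ for all $k\le T$. Let $n\le T$ be the first index with $\alpha_n>\zeta$. By geometric growth, $\sum_{i<n}(\alpha_i+\beta_i)\le3\zeta$. Therefore
$$\phi_k:=\exp\Big(2M\sum_{i<k}(\alpha_i+\beta_i)\Big)\le\exp(0.6)<2\qquad(k\le n).$$

We claim that after $k\le n$ blocks the sequence is at least $v(\alpha_k/\phi_k,\ \beta_k\phi_k)$. This holds for $k=0$. For $k<n$, the two arguments sum to at most $2(\alpha_k+\beta_k)\le4\zeta\le1/M$. So (12) and monotonicity give the claim for $k+1$.

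After $n$ blocks the sequence is thus at least $v(\zeta/2,\,2^{1-D}\zeta)$. By (14), the next $n_0$ blocks bring it within $\rho\le1/2$ of $1$. At least $l$ blocks remain, and each at least halves the distance. This proves the first implication.

Suppose now that $S_T\le h-D$. Then $\beta_T>\zeta$, and $\alpha_k\le2^{-D}\zeta$ for all $k\le T$. Let $n\le T$ be the first index with $\beta_n>\zeta$. Start from $z_{T,h}\le\hat v(\alpha_0,\beta_0)$. The same induction, using the second inequality in (12), bounds the sequence after $k\le n$ blocks from above by $\hat v(\alpha_k\phi_k,\ \beta_k/\phi_k)$. At $k=n$ this is at most $\hat v(2^{1-D}\zeta,\,\zeta/2)$. Then (14) and the halving property give the second implication. ∎
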